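# Capture of auto-balancer loads at resonance from almost every initial state for a rotor on weakly damped isotropic supports

Claude

*Autonomous unpublished manuscript*

*A flat model of a rotor on isotropic elastic-viscous supports is considered. The rotor carries any number of identical loads (balls, rollers or pendulums) driven by viscous friction. Its speed is constant and exceeds the resonance speed. The rotor may be unbalanced, and in that case its speed is assumed not to be an odd multiple of the resonance speed.*

*Let the damping in the supports be positive and below a threshold that depends on the other parameters. It is proved that, from almost every initial state:*

*– the loads gather at one angular position;*

*– they get stuck just below the resonance speed, and the rotor whirls along a nearly circular orbit whose radius is found to leading order;*

*– if the rotor is balanced, the motion converges to the slowest jam mode of the combined loads.*

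*The proof treats the exact equations of motion. The threshold is shown to exist but is not computed.*

*Keywords: auto-balancer, Sommerfeld effect, resonance vibration exciter, jam mode, region of attraction*

## 1. Introduction

The loads of a passive auto-balancer can get stuck near a resonance speed while the rotor turns faster. Filimonikhin and Yatsun [1] proposed to use this form of the Sommerfeld effect to drive resonance vibration machines.

Such an exciter must actually reach the resonance mode. Yatsun, Filimonikhin, Podoprygora and Pirogov [2] showed that this is a real difficulty even with one load. In their computations the resonance mode competes with a fast mode, and its region of attraction shrinks as the rotor speed grows. With several loads there are further competitors: the loads may balance the rotor, jam in separate groups, or rotate at different speeds.

This paper shows that sufficiently weak damping in the supports removes all of this competition. The result holds for any number of identical loads and any fixed speed above resonance, except for odd multiples of the resonance speed when the rotor is unbalanced.

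## 2. Literature review and problem statement

The closest work is [2]. For one load on a balanced rotor, it finds all modes with a constant load speed. In the main case there are one or three jam frequencies, and the middle one of three is shown to be unstable. The stability of the other two and their regions of attraction are examined numerically for one set of mass and damping parameters. The jam modes of many identical loads, including those in which the loads are not combined, were found in [3].

Jam modes have also been studied by approximate methods:

– by the theory of synchronization [4];

– by harmonic balance [5];

– by averaging, for a drive of limited power [6].

These methods describe particular modes and their stability. They do not control all solutions of the exact equations.

Numerical studies of two-ball balancers reveal coexisting equilibria, limit cycles and chaotic motions [7], and give regions of attraction for chosen parameters [8]. Coexisting attractors are likewise found in the classical Sommerfeld model [9, 10]. These results concern specific parameter values.

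The stability of the balanced state has been investigated by linearization [11]. It is classical that friction rotating with a shaft destabilizes it above the critical speed unless external damping is sufficient; see the survey [12]. This mechanism is the starting point here. By itself it is local, and it does not say where a motion goes after leaving the unstable state.

To my knowledge, no earlier work proves that a resonance jam mode attracts almost all initial states in a range where other jam modes or the balanced state also exist.

## 3. The aim and objectives of the study

The aim is to prove that, on sufficiently weakly damped supports, the auto-balancer becomes a resonance exciter from almost every initial state. The objectives are:

– to show that almost every motion develops a large, nearly circular forward whirl;

– to show that the loads then lock to the whirl and combine;

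– to prove convergence to the resonance jam mode for a balanced rotor.

## 4. Methods for studying the motions in the large

Without support damping, the Jacobi integral in the rotor frame is nonincreasing and, above resonance, has no local minimum. Unstable directions are counted in the manner of the Kelvin–Tait–Chetaev theorem [13]. Exceptional initial states are handled by the cone method of invariant manifold theory [14]. The required versions of both tools are proved below.

At large amplitude, the balances of energy and angular momentum suppress the backward whirl. The loads then behave as pendulums in a strong rotating field, a picture related to the "inner pendulum" of [15]. Final convergence follows from a dissipation identity in the frame of the jam mode.

## 5. Capture of the loads at resonance

### 5. 1. Model of the system and the main result

#### 5. 1. 1. Equations of motion

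The model is that of [2, 3], with a static unbalance added. The $N\ge1$ loads do not obstruct one another. Time is scaled so that the resonance speed is 1.

Let $z\in\mathbb C$ be the dimensionless displacement of the rotor and $\varphi_j$ the angle of load $j$, both in fixed axes. Write $\langle\cdot\rangle$ for the arithmetic mean over the loads, and put
$$u_j=e^{i\varphi_j},\qquad \omega_j=\dot\varphi_j,\qquad U=\varepsilon\langle u\rangle .$$
The equations of motion are
$$\ddot z+b\dot z+z+\ddot U=sn^2e^{int},\qquad \dot\omega_j+\beta(\omega_j-n)+\operatorname{Im}(\ddot z\,\bar u_j)=0. \tag{1}$$
Here $n$ is the rotor speed, $b$ the support damping, $\beta$ the viscous resistance to the loads, and $s\ge0$ the unbalance. The parameter $\varepsilon$ is the mass fraction of the loads divided by their inertia factor, so $0<\varepsilon<1$.

For $s=0$, the combined loads can rotate at a constant speed $\nu$ exactly when
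$$\beta(n-\nu)=T(\nu),\qquad T(\nu)=\frac{\varepsilon b\nu^5}{(1-\nu^2)^2+b^2\nu^2}. \tag{2}$$
The function $T(\nu)=\varepsilon b\nu^3/((\nu^{-1}-\nu)^2+b^2)$ increases on $(0,1]$, and $T(1)=\varepsilon/b$. For $n>1$ and small $b$, equation (2) therefore has exactly one root $\nu_1$ in $(0,1)$. It is the smallest jam frequency.

#### 5. 1. 2. Statement of the result

Put
$$R=\sqrt{\varepsilon\beta(n-1)/b}.$$

**Theorem.** *Fix $N\ge1$, $0<\varepsilon<1$, $\beta>0$, $n>1$ and $s\ge0$. If $s>0$, assume that $n$ is not an odd integer. There are $b_0>0$ and $C$ such that, for every $0<b<b_0$, the solution of (1) has the following properties for Lebesgue-almost every initial state.*

*(i) The differences $u_j-u_l$ and $\omega_j-\omega_l$ tend to zero exponentially.*

*(ii) For all sufficiently large $t$ and all $j$,*
$$|z-Ru_j|\le Cb^{1/8}R,\qquad \left|\frac{\varphi_j(t)}t-1+\frac{\varepsilon}{2R}\right|\le Cb^{5/8}.$$

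*(iii) If $s=0$, the motion converges to the resonance jam mode:*
$$\omega_j\to\nu_1,\qquad z\bar u_j\to\frac{\varepsilon\nu_1^2}{1-\nu_1^2+ib\nu_1},\qquad \dot z-i\nu_1z\to0.$$

The proof occupies Sections 5.2–5.6. Throughout, $h=b^{1/4}$ is sufficiently small. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $N,\varepsilon,\beta,n,s$. "Eventually" means after an instant that may depend on $b$ and on the motion.

### 5. 2. Balance relations

Remove the forced response to the unbalance by setting
$$g=\frac{sn^4e^{int}}{1-n^2+ibn},\qquad x=z-g/n^2 .$$
Then
$$\ddot x+b\dot x+x+\ddot U=0,\qquad \dot\omega_j+\beta(\omega_j-n)+\operatorname{Im}((\ddot x-g)\bar u_j)=0. \tag{3}$$
Introduce
$$w=x+U,\quad p_j=\omega_j-\operatorname{Im}(\dot U\bar u_j),\quad \Lambda=1+\langle\omega^2\rangle,\quad D=\langle(\omega-n)^2\rangle .$$
Equations (3) become
$$\begin{aligned}&\ddot w+b\dot w+w=U+b\dot U,\\ &\dot p_j+\operatorname{Im}(\ddot w\bar u_j)=\omega_j\operatorname{Re}(\dot U\bar u_j)-\beta(\omega_j-n)+\operatorname{Im}(g\bar u_j)=O(\Lambda).\end{aligned} \tag{4}$$

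Let $K=\frac12(\varepsilon\langle\omega^2\rangle-|\dot U|^2)$. Since $|\dot U|^2\le\varepsilon^2\langle\omega^2\rangle$, we have $K\asymp\langle\omega^2\rangle$. The energy and angular momentum are
$$E=\tfrac12|\dot w|^2+\tfrac12|x|^2+K,\qquad L=\operatorname{Im}(\bar w\dot w)-\operatorname{Im}(\bar U\dot U)+\varepsilon\langle\omega\rangle .$$
By (3),
$$\dot E=-b|\dot x|^2+P,\qquad \dot L=-b\operatorname{Im}(\bar x\dot x)+Q, \tag{5}$$
where
$$P=-\varepsilon\beta\langle\omega(\omega-n)\rangle+\operatorname{Re}(g\dot{\bar U}),\qquad Q=\varepsilon\beta(n-\langle\omega\rangle)+\operatorname{Im}(g\bar U).$$
In particular $|\dot E|\le C(1+E)$, so solutions exist for all time. Also,
$$\tfrac{d}{dt}\operatorname{Re}(g\bar U)=\operatorname{Re}(g\dot{\bar U})-n\operatorname{Im}(g\bar U). \tag{6}$$

Put $G=\operatorname{Re}(\bar x\dot w)+\frac b2|x|^2$ and $E_b=E+\frac b2G$, so that $E_b\asymp E$. Since $\dot G=|\dot x|^2+\operatorname{Re}(\dot{\bar x}\dot U)-|x|^2$,
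$$\dot E_b+bE_b=P+\tfrac{3b}2\operatorname{Re}(\dot{\bar x}\dot U)+\tfrac{b\varepsilon}2\langle\omega^2\rangle+\tfrac{b^2}2G=P+O(b\sqrt{E\Lambda}+b^2E).$$
Similarly, $\dot L+bL=Q+O(b\sqrt{E\Lambda})$. Using $P\le C-\frac{\varepsilon\beta}2\Lambda$ and Young's inequality, we get
$$\dot E_b+\tfrac b2E_b+c\Lambda\le C. \tag{7}$$
Thus every motion eventually satisfies $E\le Ch^{-4}$. From then on,
$$\dot E_b+bE_b=P+O(h^2\Lambda),\qquad \dot L+bL=Q+O(h^2\Lambda). \tag{8}$$

Define $V_b=E_b-nL-\operatorname{Re}(g\bar U)$. By (6), (8) and $\Lambda\le C(1+D)$, eventually
$$\dot V_b+bV_b=-\varepsilon\beta D+O(h^2\Lambda)\le-\tfrac{\varepsilon\beta}2D+Ch^2. \tag{9}$$
For $b=0$ we have exactly $\dot V_0=-\varepsilon\beta D$.

Finally, split $w$ into forward and backward whirls. Let
$$\sin\gamma=b/2,\quad \Omega=\cos\gamma,\quad \lambda=ie^{i\gamma},\quad k=\frac{i\lambda^2}{2\Omega}=-\frac i2+O(b),$$
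$$a_+=\frac{\dot w-bU-\bar\lambda w}{2i\Omega},\qquad a_-=w-a_+ .$$
Since $\lambda^2+b\lambda+1=0$,
$$\dot a_+=\lambda a_++kU,\qquad \dot a_-=\bar\lambda a_-+\bar kU,\qquad \dot w=\lambda a_++\bar\lambda a_-+bU. \tag{10}$$
Substitution into $E_b$ and $L$ gives, eventually,
$$E_b=|a_+|^2+|a_-|^2+K+O(h^{-2}),\qquad L=|a_+|^2-|a_-|^2+O(h^{-2}). \tag{11}$$

### 5. 3. Growth of the forward whirl

#### 5. 3. 1. A criterion for measure zero

**Lemma 1.** *Let $Z\subset\mathbb R^p\times\mathbb T^q$ be a compact set of fixed points of a smooth map $f_0$. Suppose that the number of eigenvalues of $Df_0$ with modulus greater than 1 is positive and locally constant on $Z$. Let $f_\eta\to f_0$ in $C^1$ near $Z$ as $\eta\to0$. Then $Z$ has a compact neighborhood $\mathcal N$ such that, for all small $\eta$, the set $S$ of points whose forward $f_\eta$-orbits stay in $\mathcal N$ has measure zero.*

*Proof.* The spectral projector $\Pi$ onto the expanding subspace is continuous on $Z$, and the spectral gap is uniform. Replacing the maps by a fixed iterate, we may assume that, for some $\varrho\ge1$,
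$$|Df_0v|\ge8\varrho|v|\ \text{ on }\operatorname{ran}\Pi,\qquad |Df_0v|\le\varrho|v|\ \text{ on }\ker\Pi .$$
Fix a small $r>0$. Then take $\mathcal N$ and $\eta$ so small that $\mathcal N$ lies within distance $r$ of $Z$ and $f_\eta$ moves its points by at most $r/4$.

Consider two orbits in $\mathcal N$ with differences $v_m$. Let $\Pi_m$ be the projector at a point of $Z$ nearest to the $m$-th point of the first orbit. Suppose that
$$|v_m|\le r,\qquad |(I-\Pi_m)v_m|\le|\Pi_mv_m| .$$
For small $r$ and $\eta$, both the relative error of linearization and $\Pi_{m+1}-\Pi_m$ are as small as we wish. Hence
$$|\Pi_{m+1}v_{m+1}|\ge6\varrho|\Pi_mv_m|,\qquad |(I-\Pi_{m+1})v_{m+1}|\le2\varrho|\Pi_mv_m| .$$
So the cone condition persists and $|v_{m+1}|\ge2|v_m|$. Since $|v_{m+1}-v_m|\le r/2$, it follows that $|v_m|\le r/2$ and $|v_{m+1}|\le r$. The argument therefore repeats forever, which forces $v_m=0$.

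Thus, near each of its points, the closed set $S$ meets every translate of a fixed nonzero subspace at most once. Fubini's theorem completes the proof. ∎

For time shifts of a flow, the points whose orbits *eventually* stay in $\mathcal N$ also form a null set, being a countable union of diffeomorphic images of $S$.

#### 5. 3. 2. Synchronous motions without support damping

In the rotor frame, with coordinates $q=(y,\alpha)$, $y=xe^{-int}$, $\alpha_j=\varphi_j-nt$, system (3) is autonomous. Let $Z$ be its set of equilibria for $b=0$.

The frequencies $n-1$ and $n+1$ are distinct and positive. This gives the following fact.

(∗) If $\ddot w_0+w_0=0$ and $\operatorname{Im}(w_0e^{-i(nt+\alpha)})$ is constant on an interval for some constant $\alpha$, then $w_0\equiv0$.

**Lemma 2.** *The set $Z$ is compact, and $V_0$ takes finitely many values on it. The number of eigenvalues of the linearization with positive real part is locally constant on $Z$ and is at least 2.*

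*Proof.* With $U_\alpha=\varepsilon\langle e^{i\alpha}\rangle$, we have $V_0=\frac12\dot q^{T}\mathsf M\dot q+\Phi(q)$, where $\mathsf M>0$ and
$$\Phi=-\frac{n^2-1}2\left|y+\frac{n^2U_\alpha}{n^2-1}\right|^2+\frac{n^4|U_\alpha+s|^2}{2(n^2-1)}+\text{const}.$$
Equilibria correspond to critical points of $\Phi$. At such a point, either $U_\alpha=-s$, or all $e^{i\alpha_j}$ are parallel to $U_\alpha+s\ne0$. The second case gives finitely many points if $s>0$, and finitely many rotation orbits if $s=0$.

So $Z$ is a finite disjoint union of compact pieces, and $V_0$ is constant on each. The index of the Hessian $\mathsf H$ of $\Phi$ is 2 plus the index of the Hessian of $|U_\alpha+s|^2$. It equals 2 on the whole set $U_\alpha=-s$ and is constant on each of the other pieces.

The linearized equations have the form
$$\mathsf M\,\delta\ddot q+(\mathsf G+\mathsf R)\,\delta\dot q+\mathsf H\,\delta q=0,$$
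with $\mathsf G$ skew and $\delta\dot q^T\mathsf R\,\delta\dot q=\varepsilon\beta\langle\delta\dot\alpha^2\rangle$. The form $\mathcal Q=\delta\dot q^T\mathsf M\delta\dot q+\delta q^T\mathsf H\delta q$ satisfies $\dot{\mathcal Q}=-2\varepsilon\beta\langle\delta\dot\alpha^2\rangle$.

Suppose $\mathcal Q$ is constant along a solution. Then $\delta\alpha$ is constant, and $\delta x$ is a multiple of $e^{int}$ plus a free oscillation. The load equation and (∗) remove the free oscillation, so $\delta q$ is constant.

This excludes nonzero imaginary eigenvalues. It also excludes Jordan blocks at zero, because a solution $q_0+tq_1$ has $\mathsf Hq_1=0$ and hence constant $\mathcal Q$. Moreover, $\mathcal Q$ is negative definite on the unstable subspace and positive definite on the stable one, and the zero eigenspace lies in its radical. The unstable dimension therefore equals the index of $\mathcal Q$, which is that of $\mathsf H$. ∎

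**Lemma 3.** *For every neighborhood $\mathcal N$ of $Z$ there is $\delta>0$ such that, for all small $b$, any solution lying outside $\mathcal N$ at time $t$ satisfies $\int_t^{t+1}D\ge\delta$.*

*Proof.* Otherwise there is a sequence of solutions starting outside $\mathcal N$, with $b\to0$ and $\int_0^1D\to0$. The $\omega_j$ are bounded in $L^2(0,1)$. Along a subsequence, $u_j\to e^{i(nt+\alpha_j)}$ uniformly, with constant $\alpha_j$.

Suppose that $A=|w(0)|+|\dot w(0)|\to\infty$ along a further subsequence. By (4), we may assume that $w/A$ converges to a free oscillation $w_0\not\equiv0$ and that $\ddot w/A\to-w_0$ in $L^2$. Divide the second equation in (4) by $A$ and pass to the limit in distributions. This gives $\operatorname{Im}(w_0e^{-i(nt+\alpha_j)})=0$, contrary to (∗).

Hence $w$ and $\dot w$ are bounded on $[0,1]$. At some instant $D\le1$, so $E$ is bounded there, and then on all of $[0,1]$ by (5). A subsequence converges to a solution with $b=0$ and $D\equiv0$. By (3) and (∗), this solution belongs to $Z$, a contradiction. ∎

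#### 5. 3. 3. Escape to large amplitude

**Proposition 1.** *For small $b>0$, almost every motion eventually satisfies $V_b\le-c/b$.*

*Proof.* By Lemma 2, Lemma 1 applies to the time-one maps in the rotor frame. Fix the resulting neighborhood $\mathcal N$. Let $X_m$ be the state at integer time $m$, and put $v_m=V_b(X_m)$. For large $m$, (9) gives
$$v_{m+1}\le e^{-b}v_m-d_m+Ch^2,\qquad d_m=c\int_m^{m+1}D. \tag{12}$$
By Lemma 3, $d_m\ge\delta>0$ whenever $X_m\notin\mathcal N$.

Call the values of $V_0$ on $Z$ critical. Choose $\eta>0$ with $6\eta$ smaller than $\delta$ and than all gaps between critical values. Choose a neighborhood $\mathcal N'\subset\mathcal N$ of $Z$ on which, for small $b$, $V_b$ differs from some critical value by less than $\eta$. By Lemma 3, $d_m\ge\delta'>0$ whenever $X_m\notin\mathcal N'$. None of these choices depends on $b$.

Let $v$ be a critical value and $\ell=v\pm2\eta$. For small $b$, the inequality $v_m\le\ell$ implies $v_{m+1}\le\ell$. If $v_m<\ell-\eta$, this follows directly from (12). If $\ell-\eta\le v_m\le\ell$, then $X_m\notin\mathcal N'$ and we use $d_m\ge\delta'$.

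Suppose that $X_m\in\mathcal N'$ infinitely often. Then $|v_m-v|<\eta$ infinitely often for some critical value $v$, so $v_m\le v+2\eta$ for all large $m$. If $X_m\notin\mathcal N$ for such an $m$, then (12) gives $v_{m+1}\le v-2\eta$. This inequality persists, which is a contradiction. Hence $X_m\in\mathcal N$ for all large $m$, and such motions form a null set.

Every other motion eventually satisfies $v_{m+1}\le e^{-b}v_m-\delta'/2$, so $\limsup v_m\le-\delta'/(2b)$. Between integer times, $\dot V_b\le C$ by (9). ∎

From now on only these motions are considered. By (11),
$$(n-1)|a_+|^2\ge(n+1)|a_-|^2+ch^{-4}.$$
In particular, $|a_-|/|a_+|\le\sqrt{(n-1)/(n+1)}<1$. We may therefore write
$$a_+=re^{i\theta},\quad w=\rho e^{i\vartheta},\qquad r\asymp\rho\asymp h^{-2},\quad |\vartheta-\theta|<\pi/2. \tag{13}$$

### 5. 4. The whirl becomes nearly circular

We have $\dot w=O(h^{-2})$ and $\ddot w=-w+O(1)$. Thus $\dot\rho/\rho$, $\dot\vartheta$ and $\ddot\vartheta$ are $O(1)$. By (10),
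$$\dot\theta=\Omega+r^{-1}\operatorname{Im}(kUe^{-i\theta})=1+O(h^2). \tag{14}$$
Put $\psi_j=\varphi_j-\vartheta$ and $J=\langle p\sin\psi\rangle$. Then $J=O(h^{-2})$, and (4) gives
$$\dot J=-\rho\langle\sin^2\psi\rangle+O(\Lambda). \tag{15}$$

**Proposition 2.** *Eventually $r=R(1+O(h))$ and $|a_-|\le Ch^{1/2}r$.*

*Proof.* Take $t_0$ after which the preceding estimates hold, and define
$$[f](t)=b\int_{t_0}^te^{-b(t-\tau)}f(\tau)\,d\tau .$$
Integration by parts gives $[\dot F]=O(b\sup|F|)$. As $t\to\infty$, we also have $[1]\to1$ and $[\dot F+bF]-bF\to0$.

From (7), $[\Lambda]\le C$. Then (15) gives $[\sin^2\psi_j]\le Ch^2$, and by the Cauchy–Schwarz inequality
$$[\,|\sin\psi_j|\,]+[\,|\dot\psi_j\sin\psi_j|\,]\le Ch. \tag{16}$$
Since $\dot\psi_j=\frac{d}{dt}(\frac12\sin2\psi_j)+2\dot\psi_j\sin^2\psi_j$, we get $[\dot\psi_j]=O(h)$. By (13) and (14), eventually
$$[\omega_j]=1+O(h). \tag{17}$$

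Next consider the unbalance terms, which are present only if $s>0$. By (10), $w(t+\pi)=-w(t)+O(1)$. Therefore
$$|u_j(t+\pi)+u_j(t)|\le Ch^2+|\sin\psi_j(t+\pi)|+|\sin\psi_j(t)|+\int_t^{t+\pi}|\dot\psi_j\sin\psi_j| .$$
By (16), the average of the right side is $O(h)$. A time shift by $\pi$ changes the average of a bounded function by $O(b)$, and $g(t+\pi)=e^{in\pi}g(t)$. Hence
$$(1+e^{in\pi})[g\bar u_j]=O(h).$$
As $n$ is not an odd integer, $[g\bar U]=O(h)$. By (6), $[\operatorname{Re}(g\dot{\bar U})]=O(h)$ as well.

Now average (8), using (17) and $(\omega-1)(\omega-n)=(\omega-1)^2-(n-1)(\omega-1)$:
$$bL=\varepsilon\beta(n-1)+O(h),\qquad b(E_b-L)=-\varepsilon\beta[\langle(\omega-1)^2\rangle]+O(h). \tag{18}$$
By (11) and $K\ge0$, this gives $|a_-|^2\le Ch^{-3}$ and $r^2=R^2+O(h^{-3})$. ∎

In particular, (10) now gives $\dot\rho/\rho=O(h^{1/2})$.

### 5. 5. Locking and combination of the loads

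#### 5. 5. 1. The loads stop slipping

Put $Y=\varepsilon\langle e^{i\psi}\rangle$, so that $U=Ye^{i\vartheta}$. The load equations become
$$\ddot\psi_j-\operatorname{Im}\big((\ddot Y+2i\dot\vartheta\dot Y)e^{-i\psi_j}\big)+\beta\dot\psi_j+\rho\sin\psi_j=O(1). \tag{19}$$
The matrix multiplying $\ddot\psi$ is $I-\frac\varepsilon N(\cos(\psi_j-\psi_l))_{j,l}\ge(1-\varepsilon)I$. Consequently,
$$|\ddot\psi_j|\le C\big(\rho\max_l|\sin\psi_l|+\Lambda\big). \tag{20}$$

Let $\hat K=\frac12(\varepsilon\langle\dot\psi^2\rangle-|\dot Y|^2)\asymp\langle\dot\psi^2\rangle$. Multiply (19) by $\varepsilon\dot\psi_j$ and take the mean over $j$. The term with $2i\dot\vartheta\dot Y$ drops out, and
$$\frac d{dt}\Big(\frac{\hat K}\rho+\varepsilon\langle1-\cos\psi\rangle\Big)=\frac1\rho\Big(-\varepsilon\beta\langle\dot\psi^2\rangle-\frac{\dot\rho}\rho\hat K+O(\langle\dot\psi^2\rangle^{1/2})\Big).$$
The term with $\dot\rho/\rho=O(h^{1/2})$ is absorbed by the dissipation. Define
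$$W=\frac{\hat K}\rho+\varepsilon\langle1-\cos\psi\rangle+\eta\frac J\rho,\qquad \sigma^2=h^2\langle\dot\psi^2\rangle+\langle\sin^2\psi\rangle,$$
with $\eta>0$ small and independent of $h$. By (15),
$$\dot W\le-c\sigma^2+Ch^2. \tag{21}$$

When $\sigma$ is small, each $\psi_j$ lies within $C\sigma$ of $0$ or $\pi$ modulo $2\pi$. Let $N_\pi$ be the number of loads near $\pi$. Since $|J|/\rho\le C(h^2\sigma+h\sigma^2)$,
$$W=2\varepsilon N_\pi/N+O(\sigma^2+h^2). \tag{22}$$

Fix any small $\sigma_0>0$. We claim that, for small $h$, eventually $\sigma<\sigma_0$.

Choose $C_1$ so that $\dot W\le-c\sigma^2/2$ whenever $\sigma\ge C_1h$. As $W$ is bounded below, the motion returns to the set $\sigma\le C_1h$ at arbitrarily large times. During each excursion from this set $W$ decreases, so by (22) the value of $N_\pi$ on return is no larger than on departure.

By (20), $\sigma$ changes at a rate at most $C/h$ while $\sigma\le1$. An excursion that reaches $\sigma_0$ therefore lowers $W$ by at least $c\sigma_0^3h$. This exceeds the $O(h^2)$ error in (22) at its endpoints, so $N_\pi$ strictly decreases. There are at most $N$ such excursions, which proves the claim. After them $N_\pi$ is constant.

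#### 5. 5. 2. Inverted loads are exceptional

Use the time $t/h$, denoting its derivative by a prime, and the variables
$$w_1=h^2we^{-int},\qquad w_2=h^2\dot we^{-int},\qquad \alpha_j,\qquad h\omega_j .$$
By (3) and (4), the system is autonomous in these variables and extends smoothly to $h=0$. In that limit $w_1$ and $w_2$ are constant, and
$$\alpha_j''-\operatorname{Im}(U_\alpha''e^{-i\alpha_j})=\operatorname{Im}(w_1e^{-i\alpha_j}).$$

Consider the equilibria $e^{i\alpha_j}=\varsigma_jw_1/|w_1|$, where $\varsigma_j=\pm1$ and at least one sign is negative. Restrict them to $c\le|w_1|\le C$ and $|w_2|\le C$, with the constants of Sections 5.2 and 5.3. They form a compact set that does not depend on $\sigma_0$.

The linearization is block triangular. It has a zero block for $(w_1,w_2)$, and the block for the loads is
$$\Big(I-\frac\varepsilon N\varsigma\varsigma^T\Big)\delta\alpha''=-|w_1|\operatorname{diag}(\varsigma)\,\delta\alpha .$$
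The matrix on the left is positive definite. So the number of eigenvalues with positive real part equals the number of negative signs.

Lemma 1 applies to the unit shifts in the time $t/h$. Fix $\sigma_0$ so small that, for small $h$, the states with $\sigma<\sigma_0$ and $N_\pi\ge1$ lie in the neighborhood it provides. The motions that end with $N_\pi\ge1$ then form a null set, which we discard.

#### 5. 5. 3. Proof of statements (i) and (ii)

For $N_\pi=0$ we have $c\sigma^2-Ch^2\le W\le C(\sigma^2+h^2)$. By (21), $\dot W\le-cW+Ch^2$, so eventually $\sigma\le Ch$. Shifting each $\varphi_j$ by a multiple of $2\pi$ and using (20), we obtain
$$\psi_j=O(h),\qquad \omega_j=O(1),\qquad \dot\omega_j=O(h^{-1}). \tag{23}$$

Let $\delta=\varphi_j-\varphi_l$. Subtracting two load equations in (3) gives $\ddot\delta+\beta\dot\delta+\rho_1\delta=0$, where
$$\rho_1=\operatorname{Re}\big((g-\ddot x)e^{-i(\varphi_j+\varphi_l)/2}\big)\frac{\sin(\delta/2)}{\delta/2}.$$
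Here $g-\ddot x=w+\varepsilon\langle(i\dot\omega-\omega^2)u\rangle+O(1)$. In the real part, each $\dot\omega$ is multiplied by the sine of an angle of size $O(h)$. Hence $\rho_1=\rho+O(1)$ by (23).

The positive definite form $F=\dot\delta^2+\beta\delta\dot\delta+\rho\delta^2$ then satisfies
$$\dot F=-\beta\dot\delta^2+(2\rho-2\rho_1-\beta^2)\delta\dot\delta-(\beta\rho_1-\dot\rho)\delta^2\le-\tfrac\beta2F .$$
This proves (i).

Since $z=w+O(1)$, the first estimate in (ii) follows from Proposition 2 and (23). Also $\varphi_j-\theta=O(h^{1/2})$, so (14) gives $\dot\theta=1-\varepsilon/(2R)+O(h^{5/2})$. This proves the second estimate.

### 5. 6. Convergence to the jam mode for a balanced rotor

#### 5. 6. 1. Deviations from the jam mode

Let $s=0$, so that $g=0$ and $x=z$. As $\varphi_j-\theta$ is now bounded, (14) improves (17) to $[\omega_j]=1+O(h^2)$. The errors in (18) become $O(h^2)$. Hence, eventually,
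$$r=R+O(1),\qquad a_-=O(h^{-1}),\qquad \varphi_j-\theta=O(h). \tag{24}$$

Write $f_1\simeq f_2$ if $\int^t(f_1-f_2)$ stays bounded as $t\to\infty$, and $f_1\preceq f_2$ if it stays bounded above. These bounds may depend on $b$ and on the motion.

By Section 5.5.3, $U-\varepsilon u_1$ and its first two derivatives decay exponentially. All state variables are bounded, so such errors do not affect $\simeq$ or $\preceq$. We may therefore compute with $U=\varepsilon u$ and omit the load index.

Put $\nu=\nu_1$. By (2), $(1-\nu^2)^2\le Cb$. Substituting $\nu=1+O(h^2)$ back into (2) gives
$$\Delta:=\Omega-\nu=\frac\varepsilon{2R}(1+O(h^2)).$$
Let
$$\mu_+=\lambda-i\nu=-\tfrac b2+i\Delta,\qquad \mu_-=\bar\lambda-i\nu=-2i+O(h^2).$$
In the jam mode $a_\pm=A_\pm u$, where
$$A_+=-\varepsilon k/\mu_+=R(1+O(h^2)),\qquad A_-=-\varepsilon\bar k/\mu_-=O(1).$$

A tilde will denote multiplication by $e^{-i\nu t}$. With $r_*=|A_+|$, introduce the deviations
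$$v=\omega-\nu,\quad \xi=r-r_*,\quad \iota=\varphi-\theta+\arg A_+,\quad \zeta=\tilde a_--A_-\tilde u .$$
By (24), $\xi=O(1)$ and $\iota=O(h)$. Equations (10) read
$$\dot{\tilde a}_-=\mu_-\zeta,\qquad \dot r+ir(\dot\theta-\nu)=\mu_+(r-r_*e^{i\iota}).$$
The real and imaginary parts of the second equation give
$$\dot\xi=\big(\tfrac\varepsilon2+O(h^2)\big)\iota+O(h^4|\xi|),\qquad r(\dot\theta-\nu)=\Delta\xi+O(\iota^2+h^2|\iota|). \tag{25}$$

#### 5. 6. 2. The dissipation identity

Multiplying the load equation by $\varepsilon v$ gives
$$\varepsilon\beta v(v+\nu-n)+\varepsilon v\operatorname{Im}(\ddot x\bar u)\simeq0 .$$
By (10),
$$\ddot x=\lambda^2a_++\bar\lambda^2a_-+2\operatorname{Re}(\lambda k)U+b\dot U-\ddot U .$$
The last three terms contribute $b\varepsilon^2v(v+\nu)-\varepsilon^2v\dot v\simeq b\varepsilon^2v(v+\nu)$.

For the first term, integrate by parts and use $k\tilde U=\dot{\tilde a}_+-\mu_+\tilde a_+$ and $\lambda^2/\bar k=2i\Omega e^{4i\gamma}$:
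$$\varepsilon v\operatorname{Im}(\lambda^2a_+\bar u)=\operatorname{Re}\big(\lambda^2\tilde a_+\overline{\dot{\tilde U}}\big)\simeq-\operatorname{Re}\big(\lambda^2\dot{\tilde a}_+\overline{\tilde U}\big)\simeq B_0|\dot{\tilde a}_+|^2+B_+\operatorname{Im}(\overline{\tilde a_+}\,\dot{\tilde a}_+).$$
In the same way, the second term contributes $B_0|\dot{\tilde a}_-|^2+B_-\operatorname{Im}(\overline{\tilde a_-}\,\dot{\tilde a}_-)$. The coefficients are
$$B_0=2\Omega\sin4\gamma,\qquad B_\pm=2\Omega(\nu\sin4\gamma\mp\sin3\gamma).$$
As $b\to0$, we have $B_0\sim4b$, $B_+\sim b$ and $B_-\sim7b$.

Since $\dot\iota=v-(\dot\theta-\nu)$,
$$\operatorname{Im}(\overline{\tilde a_+}\,\dot{\tilde a}_+)=r^2(\dot\theta-\nu)\simeq r_*^2v+(r^2-r_*^2)(\dot\theta-\nu).$$
Writing $\tilde a_-=\zeta+A_-\tilde u$ and integrating by parts once more,
$$\operatorname{Im}(\overline{\tilde a_-}\,\dot{\tilde a}_-)\simeq\operatorname{Im}\mu_-\,|\zeta|^2+|A_-|^2v+O(|v||\zeta|).$$

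Because $|\mu_\pm|^2=1\mp2\Omega\nu+\nu^2$ and $|k|=1/(2\Omega)$, the partial fraction expansion of $T$ is
$$\varepsilon T(\nu)=b\varepsilon^2\nu+B_+|A_+|^2+B_-|A_-|^2 .$$
The terms linear in $v$ thus have the total coefficient $\varepsilon(T(\nu)-\beta(n-\nu))$, which vanishes by (2).

The coefficient of $|\zeta|^2$ is $B_0|\mu_-|^2+B_-\operatorname{Im}\mu_-\sim2b$. Drop the nonnegative term $B_0|\dot{\tilde a}_+|^2$ and absorb the cross term $O(b|v||\zeta|)$. This leaves
$$c(v^2+h^4|\zeta|^2)+B_+(r^2-r_*^2)(\dot\theta-\nu)\preceq0 .$$
By (25) and $\xi=O(1)$, we have $(r^2-r_*^2)(\dot\theta-\nu)\ge ch^2\xi^2-C\iota^2$. Therefore
$$v^2+h^4|\zeta|^2+h^6\xi^2\preceq Ch^4\iota^2. \tag{26}$$

#### 5. 6. 3. Proof of statement (iii)

By (25), $\dot\iota=v+O(h^4|\xi|+h^3|\iota|)$. Hence
$$0\simeq\tfrac d{dt}(\xi\iota)=\big(\tfrac\varepsilon2+O(h^2)\big)\iota^2+\xi v+O(h^4\xi^2+h^3|\xi||\iota|).$$
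It follows that $\iota^2\preceq C(|\xi v|+h^4\xi^2)$, and so
$$h^4\iota^2\preceq Ch\,(v^2+h^6\xi^2). \tag{27}$$

For small $h$, (26) and (27) show that $v$, $\zeta$ and $\xi$ are square integrable on a half-line. By (27), so is $\iota$. All four have bounded derivatives and therefore tend to zero.

Thus $\omega\to\nu_1$ and $a_\pm\bar u\to A_\pm$. Since $z=a_++a_--U$, and $\dot z$ is given by (10), both $z\bar u$ and $\dot z\bar u$ tend to their values in the jam mode. The theorem is proved. ∎

## 6. Discussion of the results

For fixed $n>1$ and small $b$, the parameters lie in the range where [2] finds three jam frequencies. Below $b_0$, only the slowest of these modes has a region of attraction of positive measure. The competition between the slowest and fastest modes, observed in [2] at $b=0.1$, thus depends on the amount of support damping.

The theorem also excludes competitors that have not been listed or computed. Periodic or chaotic motions with separated loads, and motions in which only some loads are stuck, together attract a null set of initial states. The same holds for the balanced state. Under the theorem's assumptions, the device almost never balances the rotor.

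The result has the following limits:

– The threshold $b_0$ comes partly from compactness arguments. No numerical value, no uniformity in the other parameters, and no bound on the capture time are obtained.

– The proof needs the dimensionless amplitude $R$ to be large and keeps the supports linear. It does not decide whether a given machine lies in this regime.

– For an unbalanced rotor, capture and the estimates (ii) are proved, but uniqueness of the limiting motion is not.

– Odd integer speeds are excluded for $s>0$ only because of the averaging step in Proposition 2. Whether this exclusion is necessary is left open.

Natural next steps are an explicit estimate of $b_0$ and an extension to multi-mass machines, where several resonances compete.

## 7. Conclusions

The following holds in the flat model with any number of identical loads, a fixed rotor speed above resonance, and sufficiently small positive support damping. For an unbalanced rotor, the speed is assumed not to be an odd multiple of the resonance speed.

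1. Almost every motion develops a nearly circular forward whirl, whose radius is $\sqrt{\varepsilon\beta(n-1)/b}$ to leading order.

2. In almost every motion, the loads combine exponentially fast and lock to the whirl. Their mean speed is $1-\frac12\sqrt{\varepsilon b/(\beta(n-1))}+O(b^{5/8})$.

3. For a balanced rotor, almost every motion converges to the slowest jam mode of the combined loads.
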